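# Tight Bounds on Pure Dynamic Programming for the Dial-a-Ride Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the dial-a-ride problem, shared vehicles carry $n$ users, none of whom may stay on board longer than a prescribed limit. These limits hinder dynamic programming because a state seems to need one clock per passenger. This paper determines their cost when times and loads are polynomially bounded integers and vehicle capacity is otherwise unrestricted. If all users have the same limit and each has a time window narrower than that limit, the problem can be solved in time $5^{n+o(n)}$ per vehicle. With arbitrary windows and $p\le\log n$ distinct limits, it can be solved in time $2^{O(np\log((2\log n)/p))}$ per vehicle. We prove unconditionally that this exponent is optimal, up to a constant factor, among pure dynamic programs, which process arbitrary arc costs by additions and minima only. Their worst-case size is thus $2^{\Theta(n\log\log n)}$ for one limit and $2^{\Theta(n\log n)}$ for individual limits. Using a recent rank bound of Pelleriti and Pokutta, we also show that the single-vehicle polytope with one limit has worst-case linear and semidefinite extension complexity $2^{\Theta(n\log\log n)}$.

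*Subject classifications:* Transportation: vehicle routing. Dynamic programming. Analysis of algorithms: computational complexity.

## 1 Introduction

The Dial-a-Ride Problem (DARP) asks for least-cost vehicle routes that take each of $n$ users from a pick-up point to a drop-off point. Routes must respect capacities, durations and time windows. The problem differs from the pick-up and delivery of goods through its *ride time constraints*, which limit the time that each user spends in a vehicle.

Cordeau (2003) introduced a formulation and a branch-and-cut algorithm for this problem. In his model all users have the same limit $L$. In the application he describes, each user also has a short time window at one end of the trip: his test instances have 15-minute windows and $L=30$ or $60$. He stresses that ride time limits cannot be replaced by time windows. He also concludes that they make dynamic programming difficult, because the states would need to keep track of the ride time of each user.

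This difficulty can be quantified. Suppose that times and loads are integers bounded by a polynomial in $n$. Without ride time limits, the classical recursion has $3^n n^{O(1)}$ states. Adding one clock per passenger costs a polynomial factor if the capacity is constant, but in general it gives $2^{\Theta(n\log n)}$ states. This is the order of complete enumeration. To our knowledge, no exact method was known to run in time $2^{o(n\log n)}$ for unrestricted capacity.

We determine how much of this growth is necessary. In the setting of Cordeau's application, almost all the clocks can be dropped. The algorithm folds the time axis modulo $L$, which turns ride time constraints into conditions on the order of decisions. In general, the answer depends on the number of *distinct* limits. Table 1 summarizes the results. Windows are called *narrow* if every user has, at one end of the trip, a window of width less than his or her limit. Logarithms are in base 2.

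**Table 1:** Worst-case size of the best pure dynamic program (one vehicle, polynomially bounded integer times and loads)

| Ride time limits | Windows | Size | Source |
|---|---|---|---|
| none | arbitrary | at most $3^{n+o(n)}$ | classical |
| one value | narrow | at most $5^{n+o(n)}$ | Proposition 2 |
| one value | arbitrary | $2^{\Theta(n\log\log n)}$ | Proposition 7 |
| two values | narrow | $2^{\Theta(n\log\log n)}$ | Propositions 7, 8 |
| $p\le\log n$ values | arbitrary | $2^{\Theta(np\log((2\log n)/p))}$ | Proposition 7 |
| individual | arbitrary | $2^{\Theta(n\log n)}$ | Proposition 7 |

The single-exponential bound thus needs both a common limit and narrow windows. The upper bounds are deterministic algorithms and extend to heterogeneous fleets. The lower bounds need no complexity assumption. They apply to every recursion that handles arbitrary costs through additions and minima, whatever its states. For a common limit, the order $2^{\Theta(n\log\log n)}$ also governs the size of exact linear and semidefinite descriptions of the DARP polytope.

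Section 2 reviews related work and Section 3 fixes the model. Section 4 presents the algorithms and Section 5 the lower bounds. Section 6 treats the polytope and Section 7 concludes.

## 2 Literature Review

Dynamic programming over the $3^n$ possible statuses of the users goes back to Psaraftis (1980, 1983) and Desrosiers et al. (1986), whose models have no explicit ride time limits. The branch-and-cut approach of Cordeau (2003) was strengthened by Ropke et al. (2007). Gschwind and Irnich (2015) gave a labeling algorithm that handles ride times exactly by keeping time information for every open request. More recent methods use route fragments (Rist and Forbes, 2021) or events (Gaul et al., 2022; Golak and Schulz, 2026). These methods are designed for computational performance, and we know of no worst-case bound for them that improves on enumeration when capacity is unrestricted.

The closest precedent for our first algorithm is the work on graph bandwidth of Feige and Kilian (see Feige, 2000) and of Cygan and Pilipczuk (2008). The latter fill positions in the order of their residues, an idea that we borrow. A route has costs and travel times between consecutive nodes, so we must also grow many partial routes at once. We keep their number small by shifting, as in Baker (1994). Our second algorithm uses region growing, as in Garg et al. (1996).

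Lower bounds for pure dynamic programming were developed by Jerrum and Snir (1982), who proved an exponential bound for the Traveling Salesman Problem (TSP). Jukna (2023) surveys the area. Kluk and Nederlof (2025) obtained a bound of $2^{\Omega(k\log\log k)}$ for the TSP on graphs of pathwidth $k$. Measured by the number of cities, however, the TSP has dynamic programs and extended formulations of single-exponential size. Its lower bounds, including that of Rothvoss (2017) for extended formulations, therefore cannot give the superexponential bounds proved here.

Pelleriti and Pokutta (2026) recently proved exponential bounds on the positive semidefinite rank of shifted Hamming distance matrices. Their preprint is used only in Section 6.

## 3 Formulation

We follow the notation of Cordeau (2003). User $i$ has pick-up node $i\in P=\{1,\dots,n\}$ and drop-off node $n+i\in D$. Nodes $0$ and $2n+1$ are the depots. Node $v$ has a time window $[e_v,l_v]$, a service duration $d_v\ge0$ and a load $q_v$, with $q_i=-q_{n+i}\ge0$. Arc $(u,v)$ has a travel time $t_{uv}\ge0$. Vehicle $k\in K$ has a capacity $Q_k$, a duration bound $T_k$ and arc costs $c^k_{uv}\ge0$.

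Each vehicle follows a route from $0$ to $2n+1$. Each user is served by one vehicle, which visits $i$ before $n+i$. Waiting is allowed. If $B_v$ is the time at which service begins at $v$, the ride time constraint is $B_{n+i}-(B_i+d_i)\le L_i$. Let $p$ be the number of distinct values among the limits $L_i$. Cordeau's model has $p=1$. It also bounds the ride time below by $t_{i,n+i}$, which follows from precedence under the triangle inequality and is omitted here.

All data other than costs are integers of absolute value at most $M$, where $M\ge2n+2$, and all times are non-negative. Running times count arithmetic operations.

A *pure dynamic program* for an instance is a circuit whose inputs are the arc costs and the constant 0, and whose gates take the sum or the minimum of two earlier values. It must output the optimal cost for every non-negative cost vector. The circuit may depend in any way on the other data. Its *size* is its number of gates. A shortest path computation in a state graph is an example.

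Put $\tau_v=B_v+d_v$ for $v\in P$ and $\tau_v=B_v$ otherwise, and shift the pick-up windows accordingly. Apart from the duration bound, the time constraints of a route become

$$\tau_v-\tau_u\ge a_{uv}\ \text{ for consecutive } u,v,\qquad e_v\le\tau_v\le l_v,\qquad \tau_{n+i}-\tau_i\le L_i, \tag{1}$$

for suitable integer *lags* $a_{uv}\ge0$.

In the *route problem* there is one vehicle, there is no duration bound, and all lags are at least 1. The task is to compute, for every set $S$ of users, the least cost $z(S)$ of a feasible route serving exactly $S$. Since (1) is a system of difference constraints with integer data, we may take $\tau$ integer, with $\tau_0=e_0$.

**Proposition 1.** *The DARP reduces to at most $|K|(M+1)$ route problems and $O(|K|M3^n)$ additions and minima. These problems have data bounded by $M^{O(1)}$ and $p$ distinct limits. The reduction preserves each condition $l_v-e_v<L_i$, and each condition $l_v-e_v\le\alpha L_i$ with $\alpha\ge1$.*

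*Proof.* For each vehicle, enumerate the departure time. The duration bound then becomes a deadline at node $2n+1$. A scaling described in the appendix makes the lags positive without changing the feasible routes. Let $z_k(S)$ be the best value for vehicle $k$ over all departure times. The recursion $F_k(S)=\min_{S'\subseteq S}\{F_{k-1}(S\setminus S')+z_k(S')\}$ combines the vehicles. □

## 4 Dynamic Programming Algorithms

By Proposition 1 it suffices to solve the route problem. We continue to write $M$ for the bound on its data.

### 4.1 A common limit and narrow time windows

Let all limits equal $L$. Write each time as $sL+\theta$ with $0\le\theta<L$, and call $s$ its *period* and $\theta$ its *phase*. A ride is feasible in exactly two cases. Either both ends lie in one period and the pick-up has the smaller phase, or the drop-off lies in the next period and its phase is at most that of the pick-up. If nodes are processed by increasing phase, both cases can be recognized without remembering any phase.

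**Example.** Let $L$ be one hour and let a user be picked up at 8h50. A sweep over the minutes meets a drop-off at 9h40 before this pick-up, and the ride is feasible. It meets a drop-off at 9h55 after the pick-up, and the ride is too long.

**Proposition 2.** *Suppose that all limits equal $L$ and that windows are narrow. Then the DARP can be solved by a pure dynamic program in time $|K|\,5^nM^{O(\sqrt n)}$. If every user instead has a window of width at most $\alpha L$, for an integer $\alpha\ge1$, the same holds with $5$ replaced by $2\alpha+4$.*

*Proof.* Let $h=\lceil\sqrt n\,\rceil$. Say that user $i$ *crosses* $sL$ if $\tau_i<sL\le\tau_{n+i}$. In a feasible schedule each user crosses at most one multiple of $L$. Hence, for some residue class modulo $h$, at most $h$ users cross a time $sL$ with $s$ in that class. These times divide the horizon into *blocks* of $h$ periods. The users crossing them are *exceptional*. The others are *ordinary* and have both nodes in one block.

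Enumerate the residue class, a set of at most $h$ exceptional users, and times for their nodes with $0<\tau_{n+i}-\tau_i\le L$. There are $M^{O(h)}$ choices. For each choice we build an acyclic state graph.

A *position* is a triple (node, time, load). A state consists of:

- a block and a phase $\theta$;
- an *entry position* and a *current position* for each period of the block;
- a status for each user.

The status of an exceptional user is the set of its nodes already placed. An ordinary user is unserved, finished or *open*. An open status records which one of the two nodes has been placed, and in which period.

There are four kinds of transitions.

1. *Begin a block.* The entry position of its first period is inherited from the preceding block, and is $(0,e_0,0)$ for the first block. The other entry positions are chosen freely. Current positions are set to the entry positions, and $\theta=0$.
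2. *Advance.* If $\theta<L-1$, increase $\theta$ by one.
3. *Place* an unplaced node $v\in P\cup D$ in a period $s$ of the block, at time $\tau=sL+\theta$. Let $(u,\tau',q)$ be the current position of that period. We require $e_v\le\tau\le l_v$, $\tau\ge\tau'+a_{uv}$ and $0\le q+q_v\le Q_k$. An exceptional node must receive its chosen time. For an open user, a drop-off must go in the period of its pick-up, and a pick-up must go in the period just before that of its drop-off. The current position becomes $(v,\tau,q+q_v)$, at cost $c^k_{uv}$.
4. *End the block.* No ordinary user may be open. The current position of each period but the last must equal the entry position of the next. The current position of the last period is passed on.

After the last block meeting $[0,M]$, we require that all exceptional nodes have been placed, and we append node $2n+1$ if its window can be met. The path then ends in a terminal state labeled by the set $S$ of users served.

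Consider such a path. By the rule for ending a block, the sequences built in successive periods join into one route. This route has the cost of the path and respects lags, windows and capacity. Exceptional users have feasible rides by construction. If the pick-up of an ordinary user was placed first, the drop-off follows it in the same period. If the drop-off was placed first, with phase $\theta'$, and the pick-up later, with phase $\theta\ge\theta'$, the ride lasts $L+\theta'-\theta\in(0,L]$. The route is therefore feasible.

Conversely, take a feasible schedule and the choice that it determines. In each block, use the true entry positions and place the nodes by increasing phase, breaking ties by decreasing period. By the two cases described above, every transition is allowed. Shortest paths thus give all values $z(S)$.

It remains to count statuses. Let $v$ be a node of an ordinary user that has a narrow window. An open status is determined by whether $v$ has been placed and by the period in which $v$ has been, or must be, placed. If $v$ is placed, that period contains a time of its window with phase at most $\theta$. If $v$ is unplaced, we discard the state unless that period contains a time of its window with phase at least $\theta$.

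The window has at most $L$ integer points. If it lies in one period, there are at most two open statuses. Otherwise it meets two periods $s$ and $s+1$, and its phases in $s+1$ are all smaller than its phases in $s$. For a given $\theta$, the statuses "placed in $s$" and "still to be placed in $s+1$" cannot both be possible. There are thus at most three open statuses, and at most five statuses per user. The graph has $5^nM^{O(h)}$ states and transitions.

A window of width at most $\alpha L$ meets at most $\alpha+1$ periods, which gives at most $2+2(\alpha+1)$ statuses. □

**Remark 1.** If the horizon spans only $h$ periods, one block suffices and no user is exceptional. The running time is then $|K|\,5^nM^{O(h)}$, and the states hold a constant number of times per period, however many users are on board.

**Remark 2.** With unit capacity, unit loads and all times zero, the problem contains the TSP. Size $2^{\Omega(n)}$ is therefore necessary (Jerrum and Snir, 1982).

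### 4.2 Arbitrary time windows and several limits

For any *threshold* $\gamma_i$, the two window constraints

$$\tau_i\ge\gamma_i,\qquad \tau_{n+i}\le\gamma_i+L_i \tag{2}$$

imply the ride time constraint of user $i$. Trying all thresholds for all users is too expensive. We show that a few values suffice to break a route into small independent parts.

Let $b=\lceil\log M\rceil$ and $V=\binom{p+b}{p}$, so that $V>b$. Assume for now that $V^6\le n$, and fix a set $S$ of users. A *plan* consists of:

1. an ordered partition of the depots and the nodes of $S$ into at most $V^5$ *segments*, with no drop-off in an earlier segment than its pick-up;
2. a first and a last node for each segment, with their times, such that the plan begins at $0$, ends at $2n+1$ and respects the lags between consecutive segments;
3. a partition of the segments into *clusters* of at most $5n/b$ nodes each;
4. an integer threshold in $[-M,M]$ for each *split* user, that is, each user whose nodes lie in different clusters.

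The first item determines the load on entering each segment. A *completion* of a cluster assigns integer times to its nodes, subject to three conditions. Each of its segments, ordered by time, must have the prescribed ends and respect lags, windows and capacity. A user with both nodes in the cluster must satisfy $0<\tau_{n+i}-\tau_i\le L_i$. A node of a split user must satisfy its part of (2).

Any choice of one completion per cluster gives a feasible route. The next proposition provides the converse.

**Proposition 3.** *If $V^6\le n$, every feasible route serving $S$ arises from a plan in which all but at most $12n(\log V)/b$ thresholds belong to a set of at most $V^5$ integers.*

*Proof.* Fix an integer schedule $\tau$ of the route. Its times are distinct because lags are positive.

Let $\Lambda_j$ be the set of sums of at most $j$ terms of the form $\pm L_i$. Counting positive and negative terms separately gives $|\Lambda_b|\le V^2$. Choose a set $\Gamma_0$ of at most $bV^2$ integers that cuts the line into intervals, closed on the left, each holding at most $\lceil(2n+2)/(bV^2)\rceil$ times of the schedule. Put $\Gamma_j=\Gamma_0+\Lambda_j$, so that $|\Gamma_b|\le bV^4<V^5$.

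Write $x\sim_jy$ if no $\gamma\in\Gamma_j$ satisfies $\min\{x,y\}<\gamma\le\max\{x,y\}$. This is an equivalence relation whose classes are intervals. Since $\Gamma_j$ contains $\Gamma_{j-1}$ and $\Gamma_{j-1}\pm L_i$,

$$x\sim_jy\quad\Longrightarrow\quad x\sim_{j-1}y\ \text{ and }\ x\pm L_i\sim_{j-1}y\pm L_i. \tag{3}$$

Take as segments the non-empty sets of nodes whose times lie in one class of $\sim_b$. Call user $i$ *tight* if $\tau_{n+i}-L_i\sim_b\tau_i$. Every other user has some $\gamma_i\in\Gamma_b$ with $\tau_{n+i}-L_i<\gamma_i\le\tau_i$, and this threshold satisfies (2). A tight user can be given the threshold $\tau_i$. It remains to form small clusters that split few tight users.

Build a multigraph on the segments, with one edge for each tight user whose nodes lie in different segments. Let $x$ be the time of a node in some segment. We claim that every node $v$ in a segment at distance at most $j\le b$ from it satisfies $\tau_v\sim_{b-j}x+\lambda$ for some $\lambda\in\Lambda_j$.

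This is clear for $j=0$. Suppose that $j<b$, that $\tau_u\sim_{b-j}x+\lambda$, and that $u$ and $v$ are the two nodes of a tight user $i$. Then (3) gives $\tau_v\sim_{b-j-1}x+\lambda\pm L_i$, with the plus sign if $v$ is the drop-off. The same holds for all nodes in the segment of $v$, which proves the claim.

The times in a ball of radius $b$ therefore lie in at most $V^2$ classes of $\sim_0$. Such a ball has at most $(2n+2)/b+V^2\le5n/b$ nodes.

Let $\mu\le V^5$ be the number of segments. Choose any remaining segment, and let $f_j$ be $n/\mu$ plus the number of edges inside the ball of radius $j$ around it in the remaining graph. Since $f_b\le(\mu+1)f_0$, some $j<b$ has $f_{j+1}\le(\mu+1)^{1/b}f_j$. Remove this ball as a cluster, which cuts at most $f_{j+1}-f_j$ edges, and repeat.

The values $f_j$ of the clusters sum to at most $2n$, so at most $2n((\mu+1)^{1/b}-1)$ edges are cut. There are at most $n$ edges, and $2^y-1\le y$ for $0\le y\le1$. Hence the number cut is at most $2n\log(\mu+1)/b\le12n(\log V)/b$. □

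**Proposition 4.** *For arbitrary time windows, the DARP can be solved by a pure dynamic program in time*

$$|K|\,M^{O(1)}\binom{p+\lceil\log M\rceil}{p}^{O(n)}.$$

*Proof.* Replacing $M$ by $M^{O(1)}$ replaces $V$ by $V^{O(1)}$, so Proposition 1 applies. If $V^6>n$, enumerate all $n^{O(n)}\le V^{O(n)}$ routes and test (1) for each by a negative cycle computation.

Otherwise, enumerate the sets $S$ and the plans described in Proposition 3. There are $V^{O(n)}$ partitions into segments. The segment ends, their times, the clusters and the set of common thresholds can be chosen in $M^{O(V^5)}=2^{O(n)}$ ways. The thresholds can then be assigned in at most $(V^5+1)^nM^{O(n(\log V)/b)}=V^{O(n)}$ ways.

Each cluster has at most $(M+1)^{5n/b}\le2^{10n}$ candidate completions. The value of a plan is the sum of the least completion costs of its clusters and of the costs of the arcs between segments. The least value of a plan is $z(S)$. □

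## 5 Lower Bounds

The instances of this section have one vehicle, unit loads, zero travel times, and no binding capacity or duration constraint. We identify a route with its set of $2n+1$ arcs.

### 5.1 Exchanging parts of routes

The following decomposition property is standard (Jerrum and Snir, 1982; Jukna, 2023). We prove it in the form needed below.

**Proposition 5.** *Consider a pure dynamic program for a single-vehicle instance, and a set $Z\subseteq P\cup D$ with $|Z|\ge3$. Each feasible route $R$ can be given a gate and a subset $A(R)\subseteq R$ such that:*

*(i) between $|Z|/3$ and $2|Z|/3$ arcs of $A(R)$ have their tail in $Z$;*

*(ii) if $R$ and $R'$ have the same gate, then $A(R)\cup(R'\setminus A(R'))$ is a feasible route.*

*Proof.* A *derivation* is a tree obtained by starting at the output and expanding both arguments of each sum and one argument of each minimum. Its leaves form a multiset of arcs. The output is the least cost of a derivation.

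Every derivation contains a feasible route, as one sees by giving cost 0 to its arcs and cost 1 to all others. Now give cost 1 to the arcs of a feasible route $R$ and cost $2n+2$ to all others. An optimal derivation has exactly $2n+1$ arcs, all in $R$, and contains a feasible route. Its multiset is therefore $R$.

In this derivation, descend from the root to a child with the most arcs having their tail in $Z$, until this number is at most $2|Z|/3$. The number then exceeds $|Z|/3\ge1$, so we have reached a gate. Let $A(R)$ be the set of arcs below it.

If $R$ and $R'$ have the same gate, exchanging the two subtrees gives two derivations with $2(2n+1)$ arcs in total. Each contains a feasible route, so each is one. □

### 5.2 Hard instances

For every even $m$ and every $\Delta\ge3$, there is a $\Delta$-regular bipartite multigraph $H(m,\Delta)$ on $m$ vertices whose second largest eigenvalue is at most $2\sqrt{\Delta-1}$ (Marcus et al., 2018). The number of edges leaving a vertex set $X$ is consequently at least

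$$(\Delta-2\sqrt{\Delta-1})\,|X|\,(1-|X|/m). \tag{4}$$

This is at least $\Delta|X|/36$ when $|X|\le m/2$.

We call the vertices *rows*, number them $0,\dots,m-1$, and write $E$ for the edge set. At each row, the incident edges receive *port* numbers $1,\dots,\Delta$. A *labeling* gives each edge one of $4\Delta$ labels. It is *proper* if the edges at each row have distinct labels. A greedy procedure has at least $2\Delta$ choices for each edge, so a fraction at least $2^{-|E|}$ of the labelings is proper.

A *frame* is a loopless multigraph of maximum degree at most 5 whose vertices, called *columns*, are $w\ge24$ distinct non-negative integers less than $2w^2$. The *length* of an edge is the difference between its ends. The frame has *expansion* $\eta\in(0,1]$ if at least $\eta|X|$ edges leave every set $X$ of at most $w/2$ columns.

The instance below arranges time as a table of cells, which the vehicle traverses column by column. Ride time constraints tie together the cells of each row. Other users, one for each edge of $E$, tie different rows together through the column in which they travel. Any balanced division of the route must cut many ties of one kind or the other.

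**Proposition 6.** *There is a constant $c>0$ with the following property. Given a frame with $w$ columns and expansion $\eta$, and an even $m\ge w$, there is an instance with at most $23mw$ users for which every pure dynamic program has size $g$ satisfying*

$$\log g\ \ge\ mw\,\big(c\min\{\eta\log m,\ \log w\}-26\big).$$

*The instance has one limit for each distinct edge length, and its data are at most $48m^2w^2$.*

*Proof.* Let $\Delta=\lfloor w/8\rfloor$, and use the $4\Delta$ smallest columns as labels for $H(m,\Delta)$. Put $\delta=m+1$ and $U=12\delta m$. Greedily give each frame edge an *index* in $\{2,\dots,10\}$ so that adjacent edges have different indices.

*The users.* For each row $r$ and column $s$ there is a *cell* starting at time $\sigma=Us+12\delta r$. It has twelve *posts*, numbered $0$ to $11$, with zero service duration. Posts 0 and 11 have the fixed times $\sigma$ and $\sigma+11\delta$. Each other post $j$ has the window $[\sigma+j\delta,\ \sigma+j\delta+m]$. The windows of all posts are pairwise disjoint. There are four kinds of users.

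- For each row $r$ and each frame edge of index $j$ between columns $s<s'$, a *link* is picked up at post $j$ of cell $(r,s)$ and dropped off at post $j$ of cell $(r,s')$. Its limit is $U(s'-s)$.
- Each remaining post consists of the two nodes of a *dummy* user, both with the window of the post.
- For each edge of $E$ between rows $r<r'$ there is a *token*. Its pick-up belongs to row $r$ and its drop-off to row $r'$. The service duration of each node is $\delta$ plus the port number at that row. Both windows span the columns used as labels.
- A *filler* of column $s$ has both windows equal to $[Us,U(s+1)-1]$. Its service duration lies in $\{1,\dots,2m+1\}$ at the pick-up and is zero at the drop-off. The numbers of fillers are chosen below.

All users other than links receive the smallest link limit, which is at least $U$.

*A family of routes.* A *configuration* consists of a proper labeling and of offsets $x_2,\dots,x_{10}\in\{1,\dots,m\}$ for the posts of each cell, where the two posts of a link share their offset. In cell $(r,s)$, put $x_0=x_{11}=0$. Let $x_1$ be the port at $r$ of the edge labeled $s$, or 0 if there is no such edge.

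*Slot* $j$, for $1\le j\le11$, lies between posts $j-1$ and $j$ and has length $\delta+x_j-x_{j-1}$. If $x_1>0$, put the corresponding token node in slot 1. Put a filler of the right duration in every other slot. Visit the cells in order of time, with the two nodes of each filler or dummy consecutive, and serve post $j$ at time $\sigma+j\delta+x_j$. Each link then rides for exactly its limit, and each token rides within one column. This route is feasible whenever the instance has exactly the fillers that it uses.

Let $W$ be the number of choices of offsets and of a labeling, proper or not. There are at least $2^{-mw}W$ configurations. The multiset of filler durations in a column can be chosen in at most $\binom{13m+1}{2m+1}\le2^{14m}$ ways. Hence at least $2^{-15mw}W$ configurations use the same multisets. Let the instance have these fillers, and fix one route for each such configuration. There are at most 23 users per cell, and the horizon is at most $2w^2U\le48m^2w^2$.

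Apply Proposition 5, where $Z$ contains the last node of post 10 of each cell. Color a slot *red* in $R$ if the arc entering it is in $A(R)$, and *blue* otherwise. There is a class $\mathcal C$ of configurations with the same gate and the same slot colors such that

$$|\mathcal C|\ \ge\ 2^{-26mw}\,W/g. \tag{5}$$

*Consequences of exchange.* For routes $R,R'$ of $\mathcal C$, consider the feasible route $A(R)\cup(R'\setminus A(R'))$. We call it a *hybrid*; interchanging $R$ and $R'$ gives a second one. In both $R$ and $R'$, every token node and every filler is followed by a post. The windows force a hybrid to visit the posts in order. The first hybrid therefore has its red slots filled as in $R$ and its blue slots as in $R'$.

The slot lengths in a cell of a hybrid sum to at most $11\delta$, while in $R$ and $R'$ they sum to exactly $11\delta$. Applying this to both hybrids gives:

(a) *In each cell, the total length of the red slots is constant on $\mathcal C$.* In particular, hybrids have no waiting inside a cell.

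Give each cell the color of its slot 11. Call it *pure* if slots $2,\dots,11$ have one color, and *mixed* otherwise. In a mixed cell, slots $j$ and $j+1$ differ in color for some $2\le j\le10$, so $x_j$ has coefficient $\pm1$ in the total of (a). We obtain:

(b) *Once the labeling is fixed, the offsets of a mixed cell satisfy a non-trivial linear equation on $\mathcal C$.*

(c) *If slot 1 of a pure cell differs in color from the cell, then $x_1$ is constant on $\mathcal C$.*

By (a) and (c), the first hybrid serves the posts of pure red cells at their times in $R$, and those of pure blue cells at their times in $R'$. Suppose that a link joins pure cells of different colors and has offset $x$ in $R$ and $x'$ in $R'$. Its ride time minus its limit is $x-x'$ in one hybrid and $x'-x$ in the other. Hence:

(d) *The offset of a link joining pure cells of different colors is constant on $\mathcal C$.*

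*Counting.* Call a cell *constrained* if it is mixed or is an end of a link as in (d). Let $\beta$ be the number of constrained cells. Each cell meets at most five links, so at least $\beta/6$ constrained cells have pairwise disjoint sets of offsets. By (b) and (d),

$$|\mathcal C|\le m^{-\beta/6}\,W. \tag{6}$$

If $6\beta/\eta\ge\Delta m/288$, the proposition follows from (5) and (6). Assume the contrary.

Give each row the majority color of its cells, breaking ties arbitrarily. Call a cell *regular* if it is pure and has the color of its row. Every link joining cells of different colors has a constrained end, so there are at most $5\beta$ such links. By expansion, at most $5\beta/\eta$ cells differ in color from their row. Thus at most $6\beta/\eta<\Delta m/288\le mw/12$ cells are irregular.

By Proposition 5(i), each color has at least $mw/3$ cells. Each color therefore has at least $m/4$ rows. By (4), at least $\Delta m/144$ tokens join rows of different colors. Fix a route $R$ of $\mathcal C$. A cell holds at most one token node, so at least $\Delta m/288$ of these tokens have both nodes in regular cells of $R$.

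We claim that the label of each such token is constant on $\mathcal C$. If one of its nodes lies in a slot whose color differs from that of its cell, this follows from (c). Otherwise its two nodes lie in slots of different colors in $R$. Let its label be $s$ in $R$ and $s'$ in another route $R'$ of $\mathcal C$. One hybrid takes its pick-up slot, but not its drop-off slot, from $R$. This hybrid must take the drop-off from $R'$, so precedence gives $s\le s'$. The other hybrid gives $s'\le s$, proving the claim.

Hence $|\mathcal C|\le(4\Delta)^{-\Delta m/288}W$. Together with (5) and $\Delta\ge w/16$, this completes the proof. □

### 5.3 Matching the upper bounds

**Proposition 7.** *Fix $C\ge2$. For $p\ge1$, put $\bar p=\min\{p,\log n\}$. Among single-vehicle instances with at most $n$ users, at most $p$ distinct limits and data at most $n^C$, the worst-case size of a smallest pure dynamic program is*

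$$2^{\Theta\left(n\,\bar p\,\log\frac{2\log n}{\bar p}\right)}.$$

*The implied constants do not depend on $p$.*

*Proof.* For $p\le\log n$, the upper bound follows from Proposition 4 and $\binom{p+b}{p}\le(e(p+b)/p)^p$. For larger $p$ it follows from enumeration.

For the lower bound we may assume that $p\le\log n$. Put $\psi=p\log((2\log n)/p)$. By concavity in $p$, $\psi\ge\log\log n$. It suffices to find, for large $n$, a frame with at most $p$ edge lengths such that

$$w\le n^{1/3},\qquad \log w=\Omega(\psi),\qquad \eta\log n=\Omega(\psi). \tag{7}$$

Indeed, let $m$ be the largest even integer with $23mw\le n$. Then $m\ge\sqrt n\ge w$, the data are at most $n^2$, and Proposition 6 gives $\log g=\Omega(n\psi)$.

If $p<6$, take the path on columns $0,1,\dots,w-1$ with $w=2\lceil\sqrt{\log n}\,\rceil$. It has one edge length and expansion $2/w$, so (7) holds. A frame for $p\ge6$ is constructed in the appendix. □

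**Proposition 8.** *For every $\varepsilon>0$ and all large $n$, pure dynamic programs need size $2^{\Omega(n\log\log n)}$ on some instance with at most $n$ users and data at most $n^2$ that has the following properties. There are two limits, within a factor $1+\varepsilon$ of each other. Every pick-up and drop-off window has width at most $\varepsilon$ times the smaller limit.*

*Proof.* With $w=2\lceil\sqrt{\log n}\,\rceil$, take the path that visits the columns

$$0,\ w^2,\ 1,\ w^2+1,\ \dots,\ w/2-1,\ w^2+w/2-1$$

in this order. It satisfies (7) for $p=2$, and the two limits are $Uw^2$ and $U(w^2-1)$. The labels lie among the first $w/2$ columns, so every user window has width at most $Uw/2$. □

## 6 The DARP Polytope

The *DARP polytope* of a single-vehicle instance is the convex hull of the arc incidence vectors of its feasible routes. Its *linear extension complexity* is the least number of inequalities in a linear program that projects onto it. Its *semidefinite extension complexity* is the least order of a linear matrix inequality that does so, and is no larger.

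The *psd rank* of a non-negative matrix is the least order of positive semidefinite matrices $X_a,Y_b$ for which its entries are $\operatorname{tr}(X_aY_b)$. If the columns are partitioned into groups, the psd rank is at most the sum of the psd ranks of the groups. We use two known results.

First, suppose that a polytope has semidefinite extension complexity $r$. Then the slacks of any inequalities valid for a face, evaluated at points of that face, form a matrix of psd rank at most $r+1$ (Gouveia et al., 2013).

Second, call a finite family of binary strings *$t$-wise uniform* if a random member is uniformly distributed on every set of at most $t$ coordinates. Let $(u_a)$ and $(v_b)$ be $2d$-wise uniform families of strings of length $N$, with $d\ge1$, whose Hamming distances satisfy $\operatorname{dist}(u_a,v_b)\ge\zeta N$ for some $\zeta\in(0,1]$. Then the psd rank $r$ of the matrix with entries $\operatorname{dist}(u_a,v_b)/N-\zeta$ satisfies

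$$c_2\,r^2\ \ge\ \zeta\exp(c_1d\,\zeta^{3/2}) \tag{8}$$

for absolute constants $c_1,c_2>0$ (Pelleriti and Pokutta, 2026, Example 1.2 and Corollary 3.6).

**Proposition 9.** *Fix $C\ge2$. Among single-vehicle instances with at most $n$ users, a common limit and data at most $n^C$, the worst-case linear and semidefinite extension complexities of the DARP polytope are both $2^{\Theta(n\log\log n)}$.*

*Proof.* By the proof of Proposition 4, the polytope is the convex hull of a union of $(\log n)^{O(n)}$ polytopes. Each is either a point or a translated Minkowski sum, over the clusters of a plan, of polytopes with at most $2^{10n}$ vertices. The disjunctive formulation of Balas (1998) gives the upper bound.

For the lower bound, let $n$ be large. Let $w$ be the largest power of two not exceeding $\sqrt{\log n}$, let $\Delta=w/4$, and let $m$ be the largest even integer with $3mw\le n$. Then $w^\Delta\le m$. Use the labels $0,\dots,w-1$ on $H(m,\Delta)$. Writing labels in binary makes the labelings a vector space over $\mathbb F_2$. The *view* of a row is the list of its $\Delta$ labels, ordered by port.

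*A matrix of large rank.* Put $N=\frac34m\Delta\log w$, so that $N=\Theta(n\log\log n)$ and there are $2^{2N/3}$ labelings. The appendix constructs a linear map $G$ from labelings to $\mathbb F_2^N$ with two properties. Each coordinate of $G\chi$ depends on the view of a single row, and the family $(G\chi)$ is $\Omega(N)$-wise uniform.

A Hamming ball of radius $N/25$ has at most $2^{N/4}$ points. Some string $u$ is therefore at distance at least $N/25$ from the image of $G$. By (8), the non-negative matrix

$$\Phi(\xi,\chi)=\operatorname{dist}(u+G\xi,\ G\chi)/N-1/25,$$

indexed by pairs of labelings, has psd rank $2^{\Omega(N)}$.

Proper labelings have density at least $2^{-|E|}$. Hence $N2^{|E|}$ random translates of their set leave at most $2^{2N/3}e^{-N}<1$ labelings uncovered in expectation, and some choice of translates covers them all.

Call the multiset of the $m$ views of a labeling its *inventory*. There are at most $4^m$ inventories, since $w^\Delta\le m$. The columns of $\Phi$ thus fall into $2^{O(n)}$ groups. Each group consists of labelings $\chi_0+\chi$, where $\chi_0$ is fixed and $\chi$ is proper with a fixed inventory. Some group has psd rank $2^{\Omega(N)-O(n)}=2^{\Omega(N)}$. Fix its translate $\chi_0$ and its inventory.

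*The instance.* All travel times and service durations are zero, capacity and duration are not binding, and $L=m$. There are three kinds of users.

- For each row $r$ and each $s\in\{0,\dots,w\}$, a *marker* $(r,s)$ has both nodes fixed at time $sm+r$.
- For each $s<w$ and each of the $m$ members $\omega$ of the inventory, there is a *messenger* of type $(s,\omega)$.
- For each edge between rows $r<r'$, a *token* has its pick-up in row $r$ and its drop-off in row $r'$.

Messengers and tokens may be served at any time in the horizon. There are at most $3mw$ users.

Consider the following pattern. The route starts at the depot, traverses one cell per marker in order of time, and returns. For some view $\omega$, cell $(r,s)$ consists of:

1. the pick-up of marker $(r,s)$;
2. if $s>0$, the drop-off of a messenger of type $(s-1,\omega)$;
3. if $s<w$, the pick-up of a messenger of type $(s,\omega)$;
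4. optionally, one token node of row $r$ whose port $j$ satisfies $\omega_j=s$;
5. the drop-off of marker $(r,s)$.

Setting to zero all arcs that cannot occur in this pattern defines a face of the DARP polytope.

Take a feasible route on this face. From the pick-up of marker $(r,s)$, the permitted arcs lead through messengers of the stated types, then through at most one token node with $\omega_j=s$, to a marker drop-off. By induction, $(r,s)$ is the only marker on board, so this drop-off is its own. The token node, if any, then belongs to row $r$. The route thus follows the pattern, and all of cell $(r,s)$ is served at time $sm+r$.

Fix $s<w$. One messenger is picked up in each cell $(r,s)$ and one is dropped off in each cell $(r,s+1)$. Since $L=m$, no messenger is dropped off in a later row than that of its pick-up. Summing the row numbers shows that each is dropped off in the same row. All cells of row $r$ therefore use one view $\omega^r$.

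Every token node must be visited, so the node of row $r$ with port $j$ lies in cell $(r,\omega^r_j)$. If a token is picked up in cell $(r,s)$ and dropped off in cell $(r',s')$, then $0\le(s'-s)m+r'-r\le m$. As $0<r'-r<m$, this forces $s'=s$. The $\omega^r$ are thus the views of a labeling $\chi$. Conversely, every proper labeling with the given inventory yields a feasible route on the face.

The arc leaving the pick-up of marker $(r,0)$ determines $\omega^r$. For fixed $\xi$, the value $\Phi(\xi,\chi_0+\chi)$ is a sum of functions of single views. It is therefore an affine function of the arc variables that is non-negative on the face. The chosen group of columns is a matrix of slacks of these inequalities, and the lower bound follows. □

**Remark 3.** With a common limit and narrow windows, unit flows in the state graphs of Proposition 2 give a linear extended formulation of size $5^nM^{O(\sqrt n)}$.

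## 7 Conclusion

For polynomially bounded integer data, we have determined the worst-case size of pure dynamic programs for the DARP up to a constant factor in the exponent, for every number of distinct ride time limits. With a common limit and narrow windows, ride times increase the classical bound from $3^{n+o(n)}$ to at most $5^{n+o(n)}$. Dropping either assumption makes superexponential size unavoidable. With $\log n$ distinct limits, the exponent is of the same order as that of enumeration.

These are worst-case results, and the algorithms have not been tested computationally. The lower bounds use large capacities and costs that are independent of travel times. They do not cover algorithms that prune states according to the given costs. It remains open whether the base 5 can be lowered to 3, and whether the bound of Proposition 7 also describes extension complexity for every $p$.

## Appendix

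**Details of the proof of Proposition 1.**

Multiply all time data in (1) by $(2n+2)^2$. Then add 1 to every lag, and add $2n+1$ to every $l_v$ and every $L_i$. The stated conditions on widths and the number of distinct limits are preserved.

For a fixed route, (1) is feasible if and only if its constraint graph has no negative simple cycle. This graph has at most $2n+3$ vertices, one of which represents time zero. A simple cycle contains at most $2n+1$ lag constraints. It contains between 1 and $2n+3$ constraints involving some $l_v$ or $L_i$, because the other constraints form an acyclic graph. Its weight is therefore multiplied by $(2n+2)^2$ and then increased by an amount between 0 and $(2n+1)(2n+3)<(2n+2)^2$. Since the old weight is an integer, the new weight is negative exactly when the old one is. □

**Details of the proof of Proposition 7.**

The frame combines a random Cayley graph, as in Alon and Roichman (1994), with a replacement product, as in Reingold et al. (2002).

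Let $6\le p\le\log n$, $x=(2\log n)/p\ge2$ and $y=2\lfloor p/6\rfloor$, so that $p/6\le y\le p/3$. Choose a prime $\rho$ with $x^{y/8}\le\rho\le2x^{y/8}$, and put $\epsilon=\rho^{-2/y}/16$. Write $\|\cdot\|$ for the distance to the nearest integer.

Choose $g_0,\dots,g_{y-1}$ independently and uniformly among the non-zero residues modulo $\rho$. For a non-zero residue $a$, the event $\|ag_j/\rho\|<\epsilon$ has probability at most $2\epsilon\rho/(\rho-1)\le4\epsilon$. It occurs for at least $y/2$ indices with probability at most $2^y(4\epsilon)^{y/2}=1/\rho$. We may therefore fix the $g_j$ so that, for every $a\ne0$, at least $y/2$ indices satisfy $\|ag_j/\rho\|\ge\epsilon$.

Consider the multigraph on $\mathbb Z_\rho$ with an edge between $v$ and $v+g_j$ for all $v$ and $j$. Its non-trivial Laplacian eigenvalues are

$$\sum_j4\sin^2(\pi ag_j/\rho)\ \ge\ 16\sum_j\|ag_j/\rho\|^2\ \ge\ 8y\epsilon^2.$$

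Hence at least $4y\epsilon^2\min\{|Y|,\rho-|Y|\}$ edges leave each $Y\subseteq\mathbb Z_\rho$.

The frame has the $w=\rho y$ columns $vy+j$, written $(v,j)$, for $0\le v<\rho$ and $0\le j<y$. Place a copy of $H(y,3)$ on each *fiber* $\{(v,j):0\le j<y\}$, and join $(v,j)$ to $(v+g_j\bmod\rho,\ j)$. Every degree is 5. Every edge length is less than $y$, or equals $yg_j$ or $y(\rho-g_j)$ for some $j$. There are thus at most $3y\le p$ lengths.

Let $X$ be a set of at most $w/2$ columns, and let $\partial$ be the number of edges leaving it. Let $X^*$ be the union of the fibers in which $X$ has a strict majority, and let $f$ be the size of the symmetric difference of $X$ and $X^*$. Applying (4) inside the fibers gives $\partial\ge f/12$.

Both $X^*$ and its complement have at least $|X|-f$ columns. Each column meets two edges between fibers. Hence

$$\partial\ \ge\ 4\epsilon^2(|X|-f)-2f\ \ge\ 4\epsilon^2|X|-3f.$$

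It follows that $37\partial\ge4\epsilon^2|X|$. The frame therefore has expansion $\eta=\epsilon^2/10=\Omega(x^{-1/2})$.

Finally, $\psi=p\log x$. We have $\eta\log n=\Omega(p\sqrt x)=\Omega(\psi)$ and $\log w\ge(y/8)\log x\ge\psi/48$. Moreover, $(y/8)\log x\le px/24=(\log n)/12$. Thus $24\le w\le n^{1/3}$ for large $n$, and (7) holds. □

**Details of the proof of Proposition 9.**

We construct $G$ from a graph code in the manner of Tanner (1981). For large $n$, $\Delta$ is a power of two and $\Delta\ge256$. Take a Reed–Solomon code of length $\Delta$ and dimension $3\Delta/4$ over the field with $w$ elements. Every non-zero codeword has more than $\Delta/4$ non-zero symbols. Identifying the field with $\mathbb F_2^{\log w}$, regard the code as a binary space of dimension $\kappa=\frac34\Delta\log w$. Then $N=\kappa m$.

For each row, choose independently a uniformly random ordered basis of this space. The coordinates of $G\chi$ are the inner products over $\mathbb F_2$ of the view of each row with the $\kappa$ vectors of its basis.

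A linear dependency among the coordinates of $G$ selects one codeword per row, not all zero, such that the two symbols on each edge agree. Consider any such family of codewords, and let $X$ be the set of rows with a non-zero codeword. Non-zero symbols occur only on edges inside $X$. Hence fewer than $\frac34\Delta|X|$ edges leave $X$. Since $\Delta-2\sqrt{\Delta-1}\ge7\Delta/8$, (4) gives $|X|\ge m/8$. There are at most $\Delta|X|/2$ edges inside $X$, so at most $2^{2\kappa|X|/3}$ families have this set $X$.

For a fixed family, the coefficient vectors of its non-zero codewords in the random bases are independent and uniform among the non-zero vectors of $\mathbb F_2^\kappa$. Choose a constant $\epsilon_0>0$ such that at most $2^{N/48}$ strings of length $N$ have weight at most $\epsilon_0N$. The family gives a dependency among at most $\epsilon_0N$ coordinates with probability at most $2^{N/48-(\kappa-1)|X|}$.

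Summing over all sets $X$ and all families, the probability that such a dependency exists is at most

$$2^m\cdot2^{N/48}\cdot2^{-(\kappa/3-1)m/8}=2^{9m/8-N/48}<1.$$

For some choice of bases, every set of at most $\epsilon_0N$ coordinates is therefore linearly independent. The family $(G\chi)$, and each of its translates, is then $\lfloor\epsilon_0N\rfloor$-wise uniform. □
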